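# Which Per-instance Privacy Guarantees Can Be Published?

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy report tells each individual how much a release revealed about her. Since the report is computed from the data, it must also cover its own publication. We study such reports for arbitrary algorithms. A per-instance privacy bound can be reported within a constant factor, with small failure probability $\rho$, only if it varies slowly in the distance between datasets that the bound itself defines. Conversely, a slowly varying bound with at most $e^m$ possible forms, up to constant factors, can be reported after multiplying it by $O(m+\log(1/\rho))$.

Our main theorem shows that every algorithm with such a bound can be simulated, inefficiently, by individual privacy accounting, in which all budgets are announced before each step. If the bounds of the people in the dataset sum to at most $T\ge1$, the simulation charges them $\tilde O(mT(T+m)^2)$ in total. We also give an estimation problem on $n$ records where the true losses can sum to $O(1)$ but reported losses must sum to $\Omega(n/\log n)$. Finally, we show that reports which need not approximate a fixed bound can be exponentially smaller than the charges of individual accounting.

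## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) assigns every individual the loss of the worst-placed person in the worst dataset. Per-instance DP, or pDP (Wang, 2019), measures the loss of a given person in the actual dataset. This is often far smaller, but it is a function of everyone else's data, and Wang asked how it could be published.

Redberg and Wang (2021) answered this question for objective perturbation. They publish a function into which anyone can enter her own record. They also point out a circularity. Publishing the report causes a further loss, which calls for a further report. They end the recursion by using a reporting mechanism whose own losses have data-independent bounds.

Another route to individual guarantees avoids the circularity. In *individual accounting* (Ebadi et al., 2015; Feldman and Zrnic, 2021), the curator announces a budget for every possible record, runs a step that respects those budgets on all datasets, and repeats. Each person adds up her own charges. This looks much weaker than pDP, because every step is analyzed in the worst case over the other records.

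We ask which per-instance guarantees can be published at all, and whether they offer more than individual accounting. Our contributions are as follows.

- **A criterion for publishability** (Theorem 6). Slow variation is necessary for reporting a bound within a constant factor, if the failure probability is $\rho\le1/(10n)$. It is sufficient up to a factor $O(m+\log(1/\rho))$ for each individual, where $m$ is the description length of the bound. Linear dependence on $m$ is necessary for reports that never fail.
- **Simulation by individual accounting** (Theorem 7, our main result). Any algorithm with such a bound can be reproduced in total variation by individual accounting. On each dataset with at most half the maximum number $n$ of records, a total loss of $T\ge1$ becomes $\tilde O(mT(T+m)^2)$. In particular, for reports of polylogarithmic length, polylogarithmic totals stay polylogarithmic.
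- **Savings that cannot be published** (Theorem 10). For estimating the capped frequency of the most common value, the true losses can sum to $O(1)$ on every dataset. Yet on some dataset, no accurate algorithm with a valid report improves on the worst-case Laplace mechanism by more than a constant factor.
- **The limit of the simulation** (Theorem 11). Valid reports that fluctuate between runs can total $O(\log n)$ on a class of datasets where individual accounting needs $\Omega(\sqrt n)$.

All results are information-theoretic. We make no claims about running time.

### 1.1 Related Work

The closest work is Redberg and Wang (2021), whose reporting functions we adopt. Later per-instance analyses treat particular methods, such as DP-SGD (Thudi et al., 2024) and unlearning (Benarroch et al., 2026). Output-dependent guarantees originate with Ligett et al. (2017), and Yu et al. (2022) give individual versions for DP-SGD. We know of no earlier criterion for arbitrary algorithms, and of no earlier simulation of published per-instance guarantees by individual accounting.

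A single data-dependent privacy parameter can be released by smooth sensitivity (Nissim et al., 2007; Papernot et al., 2018). It can also be tested by propose-test-release (Dwork and Lei, 2009; Redberg, Zhu and Wang, 2023), which we use in the last step of our simulation. Our condition is an analogue of smooth sensitivity in which the bound supplies its own notion of distance. We take its name from the slowly varying metrics of Hörmander (1979). Its sufficiency follows from the inverse-sensitivity form of the exponential mechanism (McSherry and Talwar, 2007; Asi and Duchi, 2020), applied under metric privacy (Chatzikokolakis et al., 2013).

The simulation draws on three ideas from outside privacy:

- Certificates for different answers must overlap (Blum and Impagliazzo, 1987; see Aaronson, 2008, for randomized certificates).
- Important records can be found by repeatedly doubling weights (Clarkson, 1995).
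- Symmetry between two random candidates can force progress, as in Angluin and Dohrn (2017).

Our algorithm cannot read records, as those algorithms do. It can only make private queries, and it does not know in advance what a given budget will cost.

## 2 Preliminaries

### 2.1 Symbols and Notation

A dataset is a multiset of at most $n\ge2$ records from an arbitrary domain $\mathcal Z$. Neighbors $D,D_{\pm z}$ differ by one copy of $z$. We write $p(o\mid D)$ for output densities and assume that all events considered are measurable.

For a weight function $w:\mathcal Z\to[0,\infty)$, put
$$w(D)=\sum_{z\in D}w(z),\qquad d_w(D,E)=w(D\setminus E)+w(E\setminus D).$$
For a set $U$ of datasets, $d_w(D,U)=\inf_{E\in U}d_w(D,E)$.

Inequalities between weight functions are pointwise, and $u\wedge w$ is the pointwise minimum. We write $u\approx_Cw$ if $u/C\le w\le Cu$. Throughout, $m\ge1$, and $\tilde O$ hides polylogarithmic factors in $n,T,1/\gamma$ and $1/\delta$.

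### 2.2 Per-instance Privacy and Reports

The *ex-post* per-instance loss is
$$\epsilon(o,D,D_{\pm z})=\left|\log\frac{p(o\mid D)}{p(o\mid D_{\pm z})}\right|.$$

**Definition 1 (Profile).** A *profile* assigns a weight function $\epsilon_D$ to each dataset. An algorithm $\mathcal A$ *has profile $\epsilon$ with failure probability $\delta$* if, for all neighbors,
$$\Pr_{o\sim\mathcal A(D)}\big[\epsilon(o,D,D_{\pm z})>\epsilon_D(z)\big]\le\delta.$$
We call $\epsilon_D(D)$ the *total loss* on $D$.

**Definition 2 (Publishable profile).** A *release* is an algorithm $\mathcal M$ whose output $o$ determines a weight function $r_o$, the *report*. It is *$\rho$-valid* if, for all neighbors,
$$\Pr_{o\sim\mathcal M(D)}\big[\epsilon(o,D,D_{\pm z})>r_o(z)\big]\le\rho.$$
Here $o$ is everything that is published, including the report. A profile is *$(C,\rho)$-publishable* if some $\rho$-valid release satisfies $\Pr[\epsilon_D\le r_o\le C\epsilon_D]\ge0.9$ on every $D$.

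**Example 3.** Consider objective perturbation for ridge logistic regression, with $\|x\|\le1$, noise scale $\sigma$ and regularization $\lambda\ge\max\{1,\sigma\sqrt d\}$. With probability $0.9$, the private minimizer is within $O(1)$ of the exact one. Moving the parameter by $\Delta$ changes the first two derivatives of the logistic loss by a factor of at most $e^\Delta$. The data-independent report of Redberg and Wang therefore publishes a profile within a constant factor.

### 2.3 Individual Accounting

**Definition 4 (Accounting protocol).** An *accounting protocol* proceeds in rounds. Before round $t$, it computes a weight function $b_t$, the *budget*, from the outputs of earlier rounds. It then runs a step $\mathcal A_t$ such that
$$\Pr[\mathcal A_t(D)\in S]\le e^{b_t(z)}\Pr[\mathcal A_t(D_{\pm z})\in S]$$
for **all** neighbors and all events $S$. In a *$\delta$-protocol*, the last step may have an additive $\delta$ in this inequality. The output is a function of the transcript. The *charge* to $z$ is $\sum_tb_t(z)$, and the *total charge* is $\sum_tb_t(D)$.

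When $\delta=0$, multiplying conditional densities shows that the charge is a $0$-valid report.

**Problem statement.** Which profiles are publishable? When an algorithm has a publishable profile, how much must an accounting protocol charge to reproduce its output?

## 3 Publishable pDP for Arbitrary Algorithms

### 3.1 Which profiles can be published

**Definition 5 (Slow variation).** Let $0<\kappa\le1\le C$. A profile is *$(\kappa,C)$-slowly varying* if
$$d_{\epsilon_D}(D,E)\le\kappa\quad\Longrightarrow\quad\epsilon_E\approx_C\epsilon_D.$$
A *$C$-net* for it is a family $\mathcal W$ such that every $D$ has some $w\in\mathcal W$ with $w\approx_C\epsilon_D$.

In words, a group whose bounds have a small sum cannot greatly change anyone's bound by joining or leaving.

**Theorem 6 (Publishability).**

1. *If $\epsilon$ is $(C,\rho)$-publishable with $\rho\le1/(10n)$, then it is $(1/C,C)$-slowly varying. The possible reports form a $C$-net.*
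2. *Let $\epsilon$ be $(\kappa,C)$-slowly varying, with a $C$-net of size at most $e^m$. Let $0<\rho\le0.1$ and $K=2C^2(m+\log(1/\rho))/\kappa$. Then $(K+1)\epsilon$ is $(C^4,\rho)$-publishable. The report remains $(\rho+\delta)$-valid if we also release the output of any algorithm that has profile $\epsilon$ with failure probability $\delta$.*
3. *For every constant $C'\ge1$ there is $\kappa>0$ with the following property. For arbitrarily large $m$, some $(\kappa,2)$-slowly varying profile $\epsilon$ has a $2$-net of size at most $e^m$, and $K\epsilon$ is $(C',0)$-publishable only if $K=\Omega(m)$.*

*Proof sketch.* A published report is the same function whichever dataset produced it, so it can be summed along a path of neighbors. An output that is typical for $D$ is then also fairly likely under any $E$ close to $D$ in $d_{\epsilon_D}$, and it must describe both profiles. For the converse, we give each edge between neighbors the length prescribed by the profile and run the exponential mechanism in that path metric. Full proofs of all results are in Appendix A. ∎

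### 3.2 Simulation by individual accounting

The release in Theorem 6 learns everyone's bound and spends it in the same step. An accounting protocol has to name the individuals who will pay more before it can depend strongly on their data. The next theorem shows that it can find them.

**Theorem 7 (Main theorem).** *Let $\epsilon$ be $(\kappa,C)$-slowly varying, with a $C$-net of size at most $e^m$. Let $\mathcal A$ be any algorithm that has profile $\epsilon$ with failure probability $\delta\in(0,1)$, and let $\gamma\in(0,1)$. There is a $\delta$-protocol on datasets of at most $n/2$ records such that, for every such $D$:*

1. *Its output is within total variation distance $\gamma$ of $\mathcal A(D)$.*
2. *With $T=\max\{1,\epsilon_D(D)\}$ and probability at least $1-\gamma$, the total charge is*
$$\tilde O\big(mT(T+m)^2\big),$$
*and every $z\in\mathcal Z$ is charged at most $\tilde O(m(T+m))\cdot\max\{1/n,\sup_E\epsilon_E(z)\}$.*

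*The hidden constants depend only on $\kappa$ and $C$.*

By Theorem 6, this covers every profile that is $(C,1/(10n))$-publishable with at most $e^m$ possible reports. There is no assumption on the outputs of $\mathcal A$, and the protocol is not told $T$. The limit of $n/2$ records allows us to combine two datasets in the proof.

The proof rests on an elimination procedure. Let $\mathcal C$ be a nonempty set of at most $e^m$ *candidates*, and fix $T\ge1$. Each candidate $c$ has a weight function $w_c$ and a nonempty set $U_c$ of datasets, with
$$w_c(E)\le T\qquad\text{for all }E\in U_c.$$
Call $c,c'$ *linked* if $d_{w_c\wedge w_{c'}}(E,E')\le1$ for some $E\in U_c$ and $E'\in U_{c'}$. Every candidate is linked to itself. Let $\mathcal P$ be the set of ordered pairs $(c,c')$ such that no candidate is linked to both.

Set
$$L=\log_2(2n),\quad h=4m+2\log\frac{500TL}{\gamma},\quad\eta=\frac h{TL+h},\quad R=\lceil240(TL+h)\rceil+1.$$
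For a weight function $b\ge1/n$, define
$$\Psi_b(c,E)=\sum_{z\in E}w_c(z)\log_2(nb(z)),\qquad S_b(c)=\inf_{E\in U_c}\big\{28h\,d_b(D,E)+\eta\Psi_b(c,E)\big\}.$$
For a pair $a=(c,c')$, put $S_b(a)=S_b(c)+S_b(c')$. Let $b^a$ be obtained from $b$ by doubling $b(z)$ wherever
$$b(z)\le\min\{1,\max(w_c(z),w_{c'}(z))\}.$$

> **Algorithm 1: Private elimination**
>
> **Input:** dataset $D$, candidates $\mathcal C$, parameters $T,\gamma$.
>
> 1. Set $b\equiv1/n$.
> 2. Repeat at most $R$ times:
>    - Draw $a\in\mathcal P\cup\{\mathsf{stop}\}$ with probability proportional to $e^{-S_b(a)}$, where $S_b(\mathsf{stop})=5h$.
>    - If $a=\mathsf{stop}$, leave the loop. Otherwise set $b\leftarrow b^a$.
> 3. **Output** $\hat c\in\mathcal C$, drawn with probability proportional to $e^{-S_b(\hat c)}$.

**Theorem 8 (Elimination).** *Algorithm 1 is an accounting protocol with $\delta=0$. It always charges $z$ at most $O(h(TL+h))\max\{1/n,\max_cw_c(z)\}$. On every $D$, with probability at least $1-\gamma$:*

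1. *The total charge is $O(hT(TL+h)^2)$.*
2. *If $D\in U_{c^*}$, then some candidate is linked to both $\hat c$ and $c^*$.*

*Proof sketch.* Two unlinked candidates must disagree about records that both consider important. If both are still plausible, those records have small budgets, and choosing either candidate doubles them. Each disputed record belongs to a dataset of one of the two candidates, and that candidate's potential $\Psi$ rises. By symmetry, a random pair raises the scores of a constant fraction of the remaining pairs. The score of $c^*$ never exceeds $h$. A plausible candidate can add only $O(T)$ to $b(D)$, even when $w_c(D)$ is huge. ∎

For estimation problems, Theorem 8 gives a result that needs neither a profile nor slow variation. Let $g$ map datasets into a metric space. Say that a pair $(y,w)$ *certifies* $D$ if $\operatorname{dist}(y,g(H))\le\alpha$ for every dataset $H$ with $d_w(D,H)\le1$.

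**Corollary 9 (Estimation).** *Let $T\ge1$, and let $\mathcal D$ be a class of datasets with at most $n/2$ records. Suppose one of the following holds.*

1. *There is a family of at most $e^m$ pairs such that each $D\in\mathcal D$ is certified by one with $w(D)\le T$.*
2. *There is a $\rho$-valid release with at most $e^m$ outputs that estimates $g$ within $\alpha$ on every dataset, except with probability $\beta$, where $\beta+2n\rho\le e^{-m}/6$. On each $D\in\mathcal D$, it satisfies $\Pr[r_o(D)\le T]\ge1/2$.*

*Then there is an accounting protocol with $\delta=0$ that, on each $D\in\mathcal D$ and with probability at least $1-\gamma$, estimates $g(D)$ within $5\alpha$ at total charge $\tilde O(mT(T+m)^2)$.*

### 3.3 Two separations

The next result applies to all valid reports, whether or not they approximate a profile. Let $B\ge20\log n$ be even, and suppose $N=n/B\ge2$ is an integer. Take $\mathcal Z=\{1,\dots,N\}$, let $n_j$ count the copies of $j$ in $D$, and put
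$$g(D)=\min\{1,\max_jn_j/B\}.$$
Call an estimator *accurate* if, on every dataset, its error is at most $0.1$ with probability at least $0.9$.

**Theorem 10 (Savings that cannot be published).** *Some accurate estimator has a profile, with failure probability $0$, whose total loss is at most $136$ on every dataset. However, there is a dataset $D$ of size $n/2$ on which every accurate $\rho$-valid release with $\rho\le1/(10n)$ satisfies*
$$\Pr[r_o(D)>n/(2B)]>1/2.$$

The Laplace mechanism with worst-case parameter $25/B$ is accurate, and its total on this dataset is $25n/(2B)$. So no valid report improves on it there by more than a factor of $25$. For $B=\Theta(\log n)$, the reported total is $\Omega(n/\log n)$.

In the other direction, Theorem 7 has no analogue for arbitrary valid reports.

**Theorem 11 (Reports that cannot be simulated).** *There is $c>0$ such that the following holds for all large $n$ divisible by $200$. There are a $0$-valid release $\mathcal M$ with $n^{O(1)}$ outputs and a class $\mathcal D$ of datasets of size $n/2$ such that:*

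1. *On each $D\in\mathcal D$, $r_o(D)=O(\log n)$ with probability at least $0.9$.*
2. *If a $\delta$-protocol with $\delta\le n^{-2}$ is within total variation distance $1/4$ of $\mathcal M$ throughout $\mathcal D$, then on some $D\in\mathcal D$ its total charge exceeds $c\sqrt n$ with probability greater than $1/4$.*

*Proof sketch.* The dataset consists of hidden blocks. The release outputs a random block and reports a large loss only to its members. No member can be recognized from one other member's record, so an accounting protocol has to wait for a birthday collision. ∎

## 4 Case Study: Leverage Scores

Leverage scores drive the per-instance analyses of both Wang (2019) and Redberg and Wang (2021). For records $x\in\mathbb R^d$ with $\|x\|\le1$ and any $\lambda>0$, let
$$H_D=\lambda I+\sum_{x\in D}xx^T,\qquad\mu_D(x)=x^TH_D^{-1}x.$$

**Corollary 12.** *Let $\tau\in(0,1/2]$ and $\rho\in(0,1)$. One can release a matrix $\hat H$ that satisfies $(1-\tau)^2H_D\preceq\hat H\preceq(1+\tau)^2H_D$ with probability at least $1-\rho$. The ex-post loss of each $x$ is always at most*
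$$\frac{8(m+\log(1/\rho))}{\tau}\,\mu_D(x),\qquad m=O\Big(d^2\log\Big(2+\frac{nd}{\lambda\tau}\Big)\Big).$$

*Proof.* The matrix $H_D^{-1/2}(H_E-H_D)H_D^{-1/2}$ is a signed sum of rank-one matrices whose norms add up to $d_{\mu_D}(D,E)$. Hence $d_{\mu_D}(D,E)\le\tau$ implies $(1-\tau)H_D\preceq H_E\preceq(1+\tau)H_D$. In particular, $\mu$ is $(1/2,2)$-slowly varying.

Round the entries of $H_E-\lambda I$ to multiples of $\lambda\tau/d$. This has operator-norm error at most $\lambda\tau$ and gives at most $e^m$ matrices. Apply Lemma 15 to the classes of datasets with the same rounding. ∎

Each individual can bound the cost of this release from $\hat H$ and her own record, so no further report is needed. The cost is proportional to her own leverage, and no minimum amount of regularization is required.

The example also illustrates the regime of Theorem 7. We have $\mu_D(D)\le d$, whereas the data-independent bounds $\|x\|^2/\lambda$ can sum to $n/\lambda$.

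## 5 Conclusion

For bounds with short descriptions, accurate publication is governed by slow variation. Algorithms with such bounds can be reproduced by individual accounting, with a polynomial increase in total loss.

The simulation is informative when the total loss and the description length are small compared with the worst-case total. It does not preserve each person's own bound, and we do not know whether the cubic dependence on $T$ is optimal. Efficient versions for structured problems are also open.

# Appendix

## A Omitted Proofs

Lemmas 13–15 are stated and proved in Appendix B.

### A.1 Proof of Theorem 6

**Part 1.** Let $F_D$ be the event $\epsilon_D\le r_o\le C\epsilon_D$. Suppose $d_{\epsilon_D}(D,E)\le1/C$. On $F_D$ we have $d_{r_o}(D,E)\le1$, so Lemma 13 gives
$$\Pr_E[F_D]\ge0.9/e-2n\rho>0.1.$$
Since $\Pr_E[F_E]\ge0.9$, some output lies in both events. Hence $\epsilon_E\approx_C\epsilon_D$. The reports form a $C$-net because every $F_D$ is nonempty.

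**Part 2.** Apply Lemma 15 with $\tau=\kappa$ to the nonempty sets $U_w=\{E:\epsilon_E\approx_Cw\}$, for $w\in\mathcal W$. Releasing $w$ costs $z$ at most $K\epsilon_D(z)$. With probability at least $1-\rho$, slow variation gives $w\approx_{C^2}\epsilon_D$. On that event, the report $r=(K+1)C^2w$ satisfies
$$(K+1)\epsilon_D\le r\le C^4(K+1)\epsilon_D.$$
An independent run of an algorithm with profile $\epsilon$ adds at most $\epsilon_D(z)$ to the loss, except with probability $\delta$.

**Part 3.** Fix an integer $k$ with $2^k>C'$. Let $\mathcal Z=\{1,\dots,N\}\cup\{a_1,\dots,a_N\}$, and let $n_j$ count the copies of $j$ in $D$. Define
$$\epsilon_D(j)=1/n,\qquad\epsilon_D(a_j)=2^{kn_j/n}/n.$$
If $d_{\epsilon_D}(D,E)\le1/k$, the datasets differ in at most $n/k$ records. So the profile is $(1/k,2)$-slowly varying. Rounding the exponents down gives nonnegative integers with sum at most $k$, and hence a $2$-net with $m=k\log(N+1)$.

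Suppose $K\epsilon$ is $(C',0)$-publishable, and let $D_j$ consist of $n$ copies of $j$. The events that the report is accurate for $D_j$ are disjoint, because $2^k>C'$. On the $j$th event, $r_o(D_j)\le C'K$. By Lemma 13, each event has probability at least $0.9e^{-C'K}$ under the empty dataset. Therefore $K\ge\log(0.9N)/C'$. ∎

### A.2 Proof of Theorem 8

We have $h\ge1$ and $\eta\le1$. Using $R+2\le488TLh$ and $h\le e^{h/2}$, the definition of $h$ gives
$$(R+2)e^{2m-h}\le\gamma.\tag{1}$$
In particular, $e^{2m-h}\le1/2$.

Throughout the run, $1/n\le b\le2$. Hence $0\le\eta\Psi_b(c,E)\le\eta TL\le h$ for $E\in U_c$. All scores are nonnegative and nondecreasing in $b$.

**Step 1: privacy.** The function $b$ is determined by earlier draws, and $\Psi_b$ does not involve $D$. Adding or removing $z$ changes $S_b(c)$ by at most $28h\,b(z)$, and a pair's score by at most twice that. Allowing for normalization, each draw respects the budget $112h\,b$. The doubling rule ensures $b(z)\le\max\{1/n,2\max_cw_c(z)\}$. There are at most $R+1$ draws, which gives the bound on individual charges.

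**Step 2: of two low-scoring pairs, one raises the score of the other.** For $a,a'\in\mathcal P$, let
$$G(a,a')=S_{b^{a'}}(a)-S_b(a)\ge0.$$
We claim that
$$S_b(a),S_b(a')\le6h\quad\Longrightarrow\quad G(a,a')+G(a',a)\ge\eta/2.\tag{2}$$

Suppose the sum is smaller. Take a member $c$ of $a$. It is not linked to both members of $a'$, so choose a member $e$ of $a'$ that is not linked to $c$. Both $S_{b^{a'}}(c)$ and $S_{b^a}(e)$ are less than $6h+1/2$.

Fix $\xi\in(0,1/2)$, and choose $E\in U_c$ and $E'\in U_e$ attaining these two infima within $\xi$. Since $b\le b^a$ and $b\le b^{a'}$, both $d_b(D,E)$ and $d_b(D,E')$ are at most $7h/(28h)$. Thus
$$d_b(E,E')\le1/2.$$

Put $v=w_c\wedge w_e$. The candidates are unlinked, so $d_v(E,E')>1$. Among the records in which $E$ and $E'$ differ, those with $v(z)<b(z)$ contribute at most $1/2$ to this distance. The others contribute more than $1/2$. They satisfy $b(z)\le v(z)$ and $b(z)\le1/2$, so both $a$ and $a'$ double them.

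Each such record in $E\setminus E'$ raises $\Psi(c,E)$ by $w_c(z)\ge v(z)$. Each one in $E'\setminus E$ raises $\Psi(e,E')$ by at least $v(z)$. Therefore
$$\big[\Psi_{b^{a'}}(c,E)-\Psi_b(c,E)\big]+\big[\Psi_{b^a}(e,E')-\Psi_b(e,E')\big]>1/2.$$
By the choice of $E$,
$$S_{b^{a'}}(c)+\xi\ge28h\,d_b(D,E)+\eta\Psi_{b^{a'}}(c,E)\ge S_b(c)+\eta\big[\Psi_{b^{a'}}(c,E)-\Psi_b(c,E)\big],$$
and likewise for $e$. The scores of the other two members do not decrease. So $G(a,a')+G(a',a)\ge\eta/2-2\xi$. Letting $\xi\to0$ gives a contradiction, which proves (2).

**Step 3: termination.** Let $Z=\sum_{a\in\mathcal P}e^{-S_b(a)}$. Let $Y_t$ be the value of $Z$ at the start of round $t$, or $0$ if the loop has already stopped. Condition on the history up to a round that is reached.

If $Z<e^{-5h}$, the loop stops with probability at least $1/2$. Since $Z$ cannot increase, $\mathbb E\,Y_{t+1}\le Y_t/2$.

Otherwise, let $\nu(a)=e^{-S_b(a)}/Z$. Pairs with score above $6h$ have $\nu$-mass at most $e^{2m-h}\le1/2$. For independent $a,a'\sim\nu$, (2) and symmetry give
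$$\Pr[G(a,a')\ge\eta/4]\ge1/8.$$
Given that the algorithm draws a pair, that pair has law $\nu$. Hence
$$\mathbb E\,Y_{t+1}\le Z\cdot\mathbb E_{a,a'\sim\nu}\,e^{-G(a,a')}\le Z\Big(1-\frac{1-e^{-\eta/4}}8\Big)\le Y_t(1-\eta/40).$$

Since $Y_1\le e^{2m}$ and $\eta(R-1)\ge240h$, we get $\mathbb E\,Y_R\le e^{2m-6h}$. The probability of reaching round $R$ and drawing a pair there is at most $e^{5h}\mathbb E\,Y_R\le e^{2m-h}$.

**Step 4: accuracy and total charge.** Every draw has at most $e^{2m}$ options, since $\mathcal P$ excludes the diagonal. Its score therefore exceeds the minimum by more than $h$ with probability at most $e^{2m-h}$. By (1), with probability at least $1-\gamma$, this never happens and the loop ends with $\mathsf{stop}$. Assume this event.

At the final $b$, every pair in $\mathcal P$ has score at least $4h$. If $D\in U_{c^*}$, taking $E=D$ gives $S_b(c^*)\le h$, and so $S_b(\hat c)\le2h$. These two scores sum to at most $3h$. Thus $(\hat c,c^*)\notin\mathcal P$, which is assertion 2.

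For any $c$ and $E\in U_c$,
$$(b\wedge w_c)(D)\le w_c(E)+b(D\setminus E)\le T+d_b(D,E).$$
Every pair $a$ that is drawn has $S_b(a)\le6h$, because $\mathsf{stop}$ has score $5h$. Consequently
$$b^a(D)-b(D)\le\sum_{c\in a}(b\wedge w_c)(D)\le2T+\frac{6h}{28h}\le3T.$$
Initially $b(D)\le1$, so $b(D)\le3T(R+1)$ throughout. The total charge is at most $112h\cdot3T(R+1)^2$, which is assertion 1. ∎

### A.3 Proof of Theorem 7

The protocol runs in phases with guesses $T_0=1,2,4,\dots$ and failure parameters $\gamma_0=\gamma/(8T_0)$. Each phase has a search and a check. After the first successful check comes the last step.

**Search.** For $w\in\mathcal W$, form a candidate $c$ with
$$w_c=Cw/\kappa,\qquad U_c=\{E:|E|\le n/2,\ \epsilon_E\approx_Cw,\ \epsilon_E(E)\le T_0\}.$$
Discard candidates with empty $U_c$, and skip the phase if none remain. We have $w_c(E)\le C^2T_0/\kappa$ on $U_c$. Run Algorithm 1 with this bound and failure probability $\gamma_0$. Let $\hat w\in\mathcal W$ correspond to its output.

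Suppose the candidates for $w$ and $w'$ are linked through $E$ and $E'$. Since $\epsilon_E\le\kappa w_c$, and likewise for $E'$, Lemma 14 gives a dataset $H$ with $d_{\epsilon_E}(E,H)\le\kappa$ and $d_{\epsilon_{E'}}(E',H)\le\kappa$. Then
$$w\approx_C\epsilon_E\approx_C\epsilon_H\approx_C\epsilon_{E'}\approx_Cw'.$$
So each link costs a factor $C^4$. If $T_0\ge\epsilon_D(D)$, then $D$ lies in some $U_{c^*}$, and a successful run of Algorithm 1 gives
$$\hat w\approx_{C^9}\epsilon_D.\tag{3}$$

**Check.** A wrong $\hat w$ may be very expensive on $D$, so we raise the budget gradually. Put
$$V=\{E:\epsilon_E\approx_{C^9}\hat w,\ \epsilon_E(E)\le T_0\},\qquad u=C^9\hat w/\kappa.$$
The set $V$ contains $U_{\hat c}$, and $u(E)\le C^{18}T_0/\kappa$ on $V$. Let $J=\lceil\log_2n\rceil$, $\ell=2\log((J+1)/\gamma_0)$ and $u_j=u\wedge(2^j/n)$.

For $j=0,\dots,J$, release $d_{u_j}(D,V)+\mathrm{Lap}(1/\ell)$, using budget $\ell u_j$. Abandon the phase as soon as an answer exceeds $1/2$. With probability at least $1-\gamma_0$, all these noise variables have magnitude below $1/2$. In that case the check has three properties.

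- *It is cheap.* We have $u_0(D)\le1$. Passing test $j$ implies $d_{u_j}(D,V)<1$, so $u_{j+1}(D)\le2u_j(D)\le2(C^{18}T_0/\kappa+1)$. The check costs $\tilde O(T_0)$ in total.
- *It accepts a correct answer.* If $T_0\ge\epsilon_D(D)$ and (3) holds, then $D\in V$ and every test passes.
- *It accepts only nearly correct answers.* Passing test $J$ gives $E\in V$ with $d_{u_J}(D,E)<1$. Since $2^J/n\ge1$, we have $u_J=u$ on the records where $D$ and $E$ differ. As $\epsilon_E\le\kappa u$, slow variation at $E$ gives $\epsilon_D\approx_{C^{10}}\hat w$.

**Last step.** Put
$$V'=\{E:\epsilon_E\approx_{C^{10}}\hat w\},\qquad u'=C^{10}\hat w/\kappa,\qquad\ell'=2\log(2/(\gamma\delta)).$$
If $d_{u'}(D,V')+\mathrm{Lap}(1/\ell')\le1/2$, output a fresh sample of $\mathcal A(D)$. Otherwise output $\bot$.

We verify Definition 4 for arbitrary neighbors. The probabilities of passing and of failing each change by a factor of at most $e^{\ell'u'(z)}$. If $d_{u'}(D,V')<1$, slow variation gives $\epsilon_D\le C^{11}\hat w$, and so
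$$\Pr[\mathcal A(D)\in S]\le e^{C^{11}\hat w(z)}\Pr[\mathcal A(D_{\pm z})\in S]+\delta.$$
Otherwise, $D$ passes with probability at most $e^{-\ell'/2}\le\delta$. In both cases, the step respects the budget $\ell'u'+C^{11}\hat w$ with additive term $\delta$.

**Conclusion.** All searches and checks behave as described, except with probability $\sum2\gamma_0\le\gamma/2$. On that event, a check succeeds at some $T_0\le2T$, and $D\in V'$. The last step then runs $\mathcal A$, except with probability $\gamma/2$. This proves assertion 1.

On the same event, the last step has total charge $\tilde O(T)$. Summing Theorem 8 and the costs of the checks over $T_0\le2T$ bounds the total charge. Every retained $w$ satisfies $w(z)\le C\sup_E\epsilon_E(z)$, which gives the bound on individual charges. ∎

### A.4 Proof of Corollary 9

Under condition 1, take the pairs $c=(y_c,w_c)$ as candidates. Let $U_c$ consist of the datasets $E$ of size at most $n/2$ that $c$ certifies with $w_c(E)\le T$. Discard candidates with empty $U_c$.

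If $c$ and $c'$ are linked, Lemma 14 gives $H$ with both $y_c$ and $y_{c'}$ within $\alpha$ of $g(H)$. Theorem 8 therefore yields $\operatorname{dist}(y_{\hat c},y_{c^*})\le4\alpha$. Also $\operatorname{dist}(y_{c^*},g(D))\le\alpha$.

Condition 2 implies condition 1. For $D\in\mathcal D$, some output $o$ has $r_o(D)\le T$ and $p(o\mid D)\ge e^{-m}/2$. If $d_{r_o}(D,H)\le1$, Lemma 13 gives
$$p(o\mid H)\ge\frac{e^{-m}}{2e}-2n\rho>\beta.$$
So the estimate $y_o$ must be within $\alpha$ of $g(H)$. Thus $(y_o,r_o)$ certifies $D$. ∎

### A.5 Proof of Theorem 10

**The estimator.** Let $\lambda=20\log N\le B$ and
$$f(D)=\frac1\lambda\log\sum_{j=1}^Ne^{\lambda\min\{1,n_j/B\}}.$$
Then $g\le f\le g+1/20$. Release $f(D)+\mathrm{Lap}(1/50)$. The noise exceeds $1/20$ in magnitude with probability $e^{-2.5}<0.1$, so the estimator is accurate.

Let $\pi_j$ be the $j$th summand divided by the whole sum. Treating $n_j$ as real, the derivative of $f$ in $n_j$ lies in $[0,\pi_j/B]$ wherever it exists. Over a unit step, $\pi_j$ grows by a factor of at most $e^{\lambda/B}\le e$. If $n_j>B$, a unit step leaves $f$ unchanged. So the estimator has profile
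$$\epsilon_D(j)=\frac{50e\,\pi_j}{B}\,\mathbf 1[n_j\le B],$$
whose total is at most $50e<136$.

**The lower bound.** Let $D$ contain $B/2$ copies of each value, and let $D^j$ contain $B/2$ further copies of $j$. Then $g(D)=1/2$ and $g(D^j)=1$. Let $F$ be the event that the estimate is within $0.1$ of $1/2$. By Lemma 13,
$$\mathbb E_D\big[e^{-Br_o(j)/2}\mathbf 1_F\big]\le0.1+n\rho\le0.2.$$
Averaging over $j$ and using Jensen's inequality gives $\mathbb E_D[e^{-r_o(D)/N}\mathbf 1_F]\le0.2$. Therefore
$$\Pr_D[r_o(D)>N/2]\ge0.9-0.2\sqrt e>1/2.\qquad∎$$

### A.6 Proof of Theorem 11

**Blocks.** Let $k=100$, $Q=n^k$ and $\mathcal Z=[k]\times[Q]$. Call $\{i\}\times[Q]$ the $i$th *part*. Identify a tuple $x\in[Q]^k$ with the $k$ records $(i,x_i)$. For large $n$, there is a family $\mathcal H$ of tuples, called *blocks*, with two properties:

- (i) Any two records from different parts lie together in between $Q/2$ and $2Q$ blocks.
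- (ii) Any set of $v$ records, with $n/2\le v\le n$, contains at most $v/95$ blocks.

To see this, include each tuple independently with probability $Q^{-97}$. Each count in (i) has mean $Q$, so (i) holds with probability $1-o(1)$ by Chernoff and union bounds. With $s=\lfloor v/95\rfloor+1$, the probability that (ii) fails at size $v$ is at most
$$(kQ)^v(v^k)^sQ^{-97s}\le k^vQ^{-s}\le(k/n)^v.$$
These probabilities sum to $o(1)$.

By (i), $Q^3/2\le|\mathcal H|\le2Q^3$. For a uniform block $x$ and $i\ne j$, it also follows that
$$\frac1{4Q}\le\Pr[x_i=a]\le\frac4Q,\qquad\Pr[x_j=a'\mid x_i=a]\le\frac4Q.\tag{4}$$

**The release.** Output each $x\in\mathcal H$ with probability
$$p(x\mid D)=\frac{93\cdot\mathbf 1[x\subseteq D]}{\max\{|D|,n/2\}}+\frac1{100|\mathcal H|},$$
and otherwise output $\bot$. By (ii), $p(\bot\mid D)\ge1-93/95-0.01\ge0.01$. The following report is therefore $0$-valid:
$$r_\bot\equiv\log100,\qquad r_x(z)=\begin{cases}\log(100|\mathcal H|),&z\in x,\\2/n,&z\notin x.\end{cases}$$

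Let $\mathcal D$ consist of the multiset unions of $J=n/200$ distinct blocks. On such a dataset, the release outputs one of those blocks with probability at least $0.93$. On any block output $x$, the total report is at most $1+\log(100|\mathcal H|)$ times the number of records of $D$ that belong to $x$, counted with multiplicity. To control multiplicities, we keep in $\mathcal D$ only the unions of pairwise disjoint blocks. The total is then at most $1+k\log(100|\mathcal H|)=O(\log n)$. This proves assertion 1.

**The lower bound.** Let $B=c\sqrt n$, and suppose a protocol contradicts assertion 2. Let $D$ be the union of $J$ independent uniform blocks, which we call *planted*. By (4), they are pairwise disjoint with probability $1-o(1)$. So with probability at least $0.43-o(1)$, the protocol outputs a planted block and has total charge at most $B$. We show that this probability is at most $O(c^2)+o(1)$.

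Let $\beta_t=b_1+\dots+b_t$, which is determined before round $t$ is executed. Deleting a multiset $F$ from the input changes the density of the transcript before round $t$ by a factor of at most $e^{\beta_{t-1}(F)}$.

Call $z$ *heavy* at round $t$ if $\beta_t(z)>1$. Put $\theta=64B/J$. Call a round *wide* if more than $\theta Q$ records of some part are heavy.

*Wide rounds are unlikely.* Suppose there is a wide round and the total charge is at most $B$. At the first wide round, at most $B$ planted blocks contain a heavy record. Deleting all of $D$ bounds the probability of this by $e^B$ times its probability in a run on the empty dataset.

In that run, the heavy set is independent of $D$. By (4), each planted block meets it independently with probability at least $\theta/4$. The expected number of such blocks is at least $16B$, so the number is at most $B$ with probability at most $e^{-2B}$. This case has probability at most $e^{-B}$.

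*Two heavy records in one block are unlikely.* Fix a planted block $x$. Consider the first round $t$ at which two of its records are heavy, and suppose this round is not wide. There are $i\ne j$ such that records $i$ and $j$ of $x$ are heavy at $t$, and all its records except possibly the $i$th have $\beta_{t-1}\le1$.

For fixed $i,j$, delete those $k-1$ records, at the cost of a factor $e^k$. In the resulting run, let $W$ be the set of records that are heavy at some round that is not wide. Heavy sets only grow, so $W$ has at most $\theta Q$ records in each part. Given $x_i$ and the other blocks, $W$ is independent of $x_j$. By (4),
$$\Pr[(i,x_i)\in W,\ (j,x_j)\in W]\le4\theta\Pr[(i,x_i)\in W].$$
Stopping when $(i,x_i)$ first becomes heavy, and deleting it too, gives $\Pr[(i,x_i)\in W]\le4e\theta$. Summing over $i,j$ and the planted blocks, this case has probability at most
$$16Jk^2e^{k+1}\theta^2=O(c^2).$$

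*Other blocks are rarely output.* Suppose the output is a planted block $x$ whose records, except possibly the $i$th, are never heavy. Delete those $k-1$ records, using group privacy for the last step. In the resulting run, (4) shows that $x$ is output with probability at most $4/Q$. So the original event has probability at most $e^k(4/Q+k\delta)$. Summing over $i$ and the planted blocks gives $o(1)$.

These three cases cover the event in question. A sufficiently small $c$ gives the contradiction. ∎

## B Technical Lemmas

**Lemma 13 (Reports add over groups).** *Consider a $\rho$-valid release and datasets $D,E$ that differ in $s\le2n$ records. For every function $\phi$ from outputs to $[0,1]$,*
$$\mathbb E_D\big[e^{-d_{r_o}(D,E)}\phi(o)\big]\le\mathbb E_E[\phi(o)]+s\rho.$$

*Proof.* For neighbors, $e^{-r_o(z)}p(o\mid D)\le p(o\mid D_{\pm z})$ outside an event of probability $\rho$ under $D$. This proves the case $s=1$. In general, move from $D$ to $E$ by deletions followed by insertions. At each step, apply the case $s=1$ to $\phi$ multiplied by the factors $e^{-r_o(z)}$ of the later steps. This product again takes values in $[0,1]$. ∎

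**Lemma 14 (Hybrid dataset).** *Let $E,E'$ have at most $n/2$ records each, and let $w,w'$ be weight functions. There is a dataset $H$ with*
$$d_w(E,H)+d_{w'}(E',H)=d_{w\wedge w'}(E,E').$$

*Proof.* Give $z$ its multiplicity in $E$ if $w(z)\ge w'(z)$, and its multiplicity in $E'$ otherwise. Then $|H|\le n$, and each difference between $E$ and $E'$ is counted once, at the smaller weight. ∎

**Lemma 15 (Locating a dataset).** *Let $\epsilon$ be $(\kappa,C)$-slowly varying. Let at most $e^m$ nonempty sets $U_c$ cover all datasets. For $\tau\in(0,\kappa]$ and $\rho\in(0,1)$, put*
$$K=2C^2(m+\log(1/\rho))/\tau.$$
*There is a mechanism whose ex-post loss is always at most $K\epsilon_D(z)$. With probability at least $1-\rho$, it outputs an index $c$ such that $d_{\epsilon_D}(D,E)\le\tau$ for some $E\in U_c$.*

*Proof.* Give the edge between $D$ and $D_{\pm z}$ the length $\min\{\epsilon_D(z),\epsilon_{D_{\pm z}}(z)\}$, and let $\Delta$ be the resulting path pseudometric. Draw $c$ with probability proportional to $\exp(-K\Delta(D,U_c)/2)$.

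Changing $z$ moves every $\Delta(D,U_c)$ by at most $\epsilon_D(z)$. This gives the privacy bound. Some $U_c$ contains $D$, so
$$\Pr[\Delta(D,U_c)\ge\tau/C^2]\le e^me^{-K\tau/(2C^2)}=\rho.$$

Outside this event, there is a path $D=D_0,\dots,D_s\in U_c$ with edge lengths $l_j$ summing to less than $\tau/C^2$. We show by induction that
$$d_{\epsilon_D}(D,D_j)\le C^2(l_1+\dots+l_j).$$
Let $z$ be the record on edge $j$. Since $l_j\le\kappa$, slow variation at the endpoint attaining the minimum gives $\epsilon_{D_{j-1}}(z)\le Cl_j$. The induction hypothesis and slow variation at $D$ give $\epsilon_D\le C\epsilon_{D_{j-1}}$. Hence $\epsilon_D(z)\le C^2l_j$, which completes the induction. Take $E=D_s$. ∎
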